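\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gap}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Jensen Gap at Almost Every Mean]{The Jensen Gap at Almost Every Mean: Sharp Exponents for Sobolev Functions of Finite-Variance Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bar X_N$ be the average of $N$ i.i.d.\ centered random vectors in $\R^d$ with finite, nonsingular covariance. We bound the Jensen gap $\E f(\mu+\bar X_N)-f(\mu)$ for functions $f$ in the Sobolev space $H^s$, which may be unbounded near every point. Put $s_1=1/8$, and $s_d=d/(4d+6)$ for $d\ge2$. If $s>s_d$, the gap tends to zero at almost every $\mu$, for every such distribution. If $0\le s<s_d$, it can be unbounded at almost every $\mu$, even for coin tossing. For $s_d<s<2$ we find the exact worst-case exponent of decay, which has the classical value $s/2$ precisely when $s\ge d/(2d+4)$. In the same class of distributions, the gap of every bounded Borel function tends to zero almost everywhere if and only if Cram\'er's condition holds.
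\end{abstract}

\maketitle

\section{Introduction}

Jensen's inequality \cite{Jensen} fixes the sign of $\E f(Z)-f(\E Z)$ when $f$ is convex. The size of this difference, the Jensen gap, matters whenever a nonlinear function is applied to an average. Suppose that $f(\mu)$ is estimated by applying $f$ to the average of $N$ observations $\mu+X_1,\dots,\mu+X_N$. The bias of the estimate is
\[
\gap_Nf(\mu)=\E f(\mu+\bar X_N)-f(\mu),\qquad \bar X_N=\frac{X_1+\dots+X_N}{N}.
\]
In statistical mechanics the same quantity is the systematic error of a nonlinear observable computed from a finite run \cite{ZW}. Throughout the paper we assume that
\begin{equation}\label{eq:A}
X,X_1,X_2,\dots\text{ are i.i.d.\ in }\R^d,\quad \E X=0,\quad \E|X|^2<\infty,\quad \det\operatorname{Cov}(X)\neq0 .
\end{equation}

Gao, Sitharam and Roitberg \cite{GSR} bound the gap using only moments and the growth of $f$. Their upper bound gives $\gap_Nf(\mu)=O(N^{-\alpha/2})$ when $f$ is within $O(|x-\mu|^\alpha)$ of an affine function near $\mu$, is bounded on compact sets, and has polynomial growth matched by the moments of $X$. They list the removal of local boundedness as an open problem.

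Here we drop both local boundedness and the pointwise H\"older condition, and still assume nothing about the distribution beyond \eqref{eq:A}. Smoothness is measured on average, by the norm of the Sobolev space $H^s=H^s(\R^d)$,
\[
\|f\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi .
\]
No integral condition can control the gap at every mean, because for discrete $X$ the gap at a given $\mu$ involves only countably many values of $f$. We therefore ask for bounds at Lebesgue almost every $\mu$. The exceptional set may depend on $f$ and on the distribution, but not on $N$.

An elementary example shows where the difficulty lies. Plancherel's theorem gives
\begin{equation}\label{eq:ms}
\|\gap_Nf\|_2\le CN^{-s/2}\|f\|_{H^s},\qquad 0\le s\le2,
\end{equation}
so for each $N$ few means are bad. However, the bad means change with $N$. Let $X$ be a centered coin toss. As $N$ runs from $M$ to $2M$, the likely values of $\bar X_N$ form roughly $M^{3/2}$ points in a window of length $M^{-1/2}$. They are about $M^{-2}$ apart, and each has probability about $M^{-1/2}$ for its own $N$. In every such window of a unit interval, place one spike of height $M^{1/2}$ and width $M^{-2}$. A typical mean then has bias of order one for some $N$, while the squared $H^s$ norm of the spikes is about $M^{4s-1/2}$. This heuristic points to an obstruction at $s=1/8$. We show that $1/8$ is the true threshold, and we find the threshold and the exponent of decay in every dimension.

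\subsection{Contribution and Comparison}

Define three constants by
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|ccc}
 & s_d & s_d^* & \kappa_d\\ \hline
d=1 & \frac18 & \frac16 & 2\\
d\ge2 & \frac{d}{4d+6} & \frac{d}{2d+4} & \frac{2d+3}{2d+2}
\end{array}
\]
and put
\begin{equation}\label{eq:beta}
\beta_d(s)=\min\Big\{\frac s2,\ \kappa_d(s-s_d)\Big\}.
\end{equation}
The two terms of the minimum agree at $s=s_d^*$. Under \eqref{eq:A} we prove the following.
\begin{itemize}
\item If $f\in H^s$ and $s_d<s<2$, then $\gap_Nf(\mu)=o(N^{-\gamma})$ at almost every $\mu$, for every $\gamma<\beta_d(s)$. When $s>s_d^*$ one may take $\gamma=s/2$ (Theorem \ref{thm:upper}).
\item In each dimension there is a vector $X$ of independent centered coin tosses for which these exponents cannot be improved. For $0\le s<2$ and a generic $f\in H^s$, the sequence $N^\gamma\gap_Nf(\mu)$ is unbounded at almost every $\mu$, for every $\gamma>\beta_d(s)$. If $s<s_d$, the gap itself is unbounded (Theorem \ref{thm:lower}).
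\item The gap of every bounded Borel function tends to zero almost everywhere if and only if $X$ satisfies Cram\'er's condition
\begin{equation}\label{eq:cramer}
\limsup_{|t|\to\infty}\big|\E e^{it\cdot X}\big|<1 .
\end{equation}
Under this condition the rate $o(N^{-s/2})$ holds almost everywhere for all $f\in H^s$, $0\le s<2$ (Theorems \ref{thm:cramer} and \ref{thm:noncramer}).
\end{itemize}
In particular, one quarter of a derivative gives convergence in every dimension, and half a derivative gives the classical rate. We do not decide whether convergence holds at $s=s_d$.

The bounds of \cite{GSR,LB,Timp,Mishra} use pointwise control of $f$ or of its derivatives. Such bounds can cover all of $H^s$ only when $s>d/2$, since otherwise $H^s$ contains functions that are unbounded on every open set. Classical asymptotic expansions use smoothness of the function \cite{GH}, or Cram\'er's condition together with control of the local oscillation of the function, or an absolutely continuous component of the distribution \cite{BR}.

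The closest earlier results come from harmonic analysis. Rudin \cite{Rudin} showed that translated Riemann sums of a bounded function can diverge almost everywhere. Bourgain \cite{B88} gave a general criterion for such failures. Karagulyan \cite{Kar} proved divergence for approximate identities made of discrete measures on the circle, which is essentially the discrete one-dimensional case of Theorem \ref{thm:noncramer}. Convolution powers without the division by $N$ are studied in \cite{BJR,Wed}. Our question has the same form as Carleson's question on the Schr\"odinger equation \cite{Carleson,B16,DZ}. To our knowledge, the Sobolev thresholds for sample averages have not been determined before.

\begin{example}
Let $\rho$ be a finite measure with compact support. Consider the logarithmic potential $f(x)=\int\log|x-y|\,d\rho(y)$ on $\R$, or the Coulomb potential $f(x)=\int|x-y|^{-1}d\rho(y)$ on $\R^3$. The singularities may be dense in a ball, and then the upper bound of \cite{GSR} does not apply. Both functions are locally in $H^s$ for every $s<1/2$. Corollary \ref{cor:local} gives $\gap_Nf(\mu)=o(N^{-\gamma})$ almost everywhere for all $\gamma<1/4$, for any distribution satisfying \eqref{eq:A}.
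\end{example}

\begin{example}
Let $d=1$ and let $f$ be a generic element of $H^{1/7}$. The mean square bound \eqref{eq:ms} has exponent $1/14$, and for Gaussian noise this rate also holds almost everywhere. For a fair coin the exponent at almost every mean is exactly $1/28$. For a generic $f\in H^{1/9}$, the gap with Gaussian noise still tends to zero almost everywhere, while the gap with the coin is unbounded almost everywhere.
\end{example}

\begin{example}
Let $X=\sum_{k\ge1}\pm3^{-k}$, with independent fair signs, have the singular Cantor distribution. Then $\E e^{2\pi itX}=\prod_k\cos(2\pi t3^{-k})$. For $|t|\ge1$ one of the numbers $|t|3^{-k}$ lies in $[1/8,3/8]$, so the product has modulus at most $2^{-1/2}$. Hence \eqref{eq:cramer} holds, and the gap of every bounded Borel function tends to zero at almost every mean.
\end{example}

\section{First Main Result: Upper bound}\label{sec:upper}

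We first state the upper bound and deduce it from two estimates, one for low and one for high frequencies. These are proved in Sections \ref{sec:low} and \ref{sec:high}. Section \ref{sec:scope} treats Cram\'er's condition and functions of polynomial growth.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A}. Let $s_d<s<2$ and $f\in H^s(\R^d)$. Then for almost every $\mu$,
\[
\gap_Nf(\mu)=o(N^{-\gamma})\qquad\text{for every }\gamma<\beta_d(s).
\]
If $s>s_d^*$, then $\gap_Nf(\mu)=o(N^{-s/2})$ for almost every $\mu$.
\end{theorem}

Write $e(t)=e^{2\pi it}$, $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$ and $\varphi(t)=\E e(t\cdot X)$. The operator $T_Nf(\mu)=\E f(\mu+\bar X_N)$ has the Fourier multiplier
\[
m_N(\xi)=\varphi(\xi/N)^N .
\]
For a Borel function $f\in L^2$, Fubini's theorem shows that $T_Nf$ is defined almost everywhere and that its class depends only on the class of $f$. Constants $c,C$ may depend on $d$, on the distribution and on fixed exponents. The letter $M$ runs over $4,8,16,\dots$, and
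\[
K=\sqrt M,\qquad \cN=\{M,M+1,\dots,2M-1\}.
\]
The symbol $\max_N$ means the maximum over $\cN$. By \eqref{eq:A} there is $c_0\in(0,1)$ such that $\psi=\log\varphi$ is of class $C^2$ on $|t|\le c_0$ and satisfies there
\begin{equation}\label{eq:psi}
\operatorname{Re}\psi(t)\le-c|t|^2,\qquad|\psi(t)|\le C|t|^2,\qquad|\nabla\psi(t)|\le C|t| .
\end{equation}
Let $G_M$ be the Gaussian smoothing with multiplier $e^{-|\xi|^2/M}$, and let $\omega(v)=\min(v,1/v)$.

\begin{prop}\label{prop:low}
If $g\in L^2$ and $\hat g$ is supported in $|\xi|\le c_0M$, then
\[
\big\|\max_N|T_Ng-G_Mg|\big\|_2\le C\big\|\omega(|\xi|^2/M)\,\hat g\big\|_2 .
\]
\end{prop}

\begin{prop}\label{prop:high}
If $g\in L^2$ and $\hat g$ is supported in $R\le|\xi|\le2R$, where $R\ge c_0M$, then for every $\eps>0$,
\[
\big\|\max_N|T_Ng|\big\|_2\le C_\eps R^\eps\min\big\{R^{s_d},\,(R/K)^{s_d^*}\big\}\,\|g\|_2 .
\]
\end{prop}

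\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\|f\|_{H^s}=1$. For each $M$, split $\hat f$ into its part on $|\xi|\le c_0M$ and its parts on the annuli $R<|\xi|\le2R$, where $R=2^ic_0M$ and $i\ge0$. The part on an annulus has $L^2$ norm at most $R^{-s}$. The two propositions give $\|\max_N|\gap_Nf|\|_2\le C(a_M+b_M)$, where
\[
a_M=\big\|\min(1,|\xi|^2/M)\,\hat f\big\|_2,\qquad
b_M=\sum_RR^{\eps-s}\min\big\{R^{s_d},(R/K)^{s_d^*}\big\}.
\]
It suffices to prove that $\sum_MM^{2\gamma}(a_M^2+b_M^2)<\infty$, because then $M^\gamma\max_N|\gap_Nf|\to0$ almost everywhere. For $0<s<2$ we have $\sum_MM^s\min(1,|\xi|^4/M^2)\le C|\xi|^{2s}$, and so
\begin{equation}\label{eq:aM}
\sum_MM^sa_M^2\le C .
\end{equation}

Suppose that $s>s_d^*$, and take $\eps<(s-s_d^*)/2$. Then $b_M\le CM^{\eps-s+s_d^*/2}$, so $\sum_MM^sb_M^2<\infty$. This allows $\gamma=s/2$.

Suppose that $s_d<s\le s_d^*$ and $\gamma<\beta_d(s)=\kappa_d(s-s_d)$. Choose $r\in(s_d,s)$ with $\kappa_d(r-s_d)>\gamma$. Since $\kappa_d(s_d^*-s_d)=s_d^*/2$, a weighted geometric mean gives
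\[
\min\big\{R^{s_d},(R/K)^{s_d^*}\big\}\le R^rM^{-\kappa_d(r-s_d)} .
\]
With $\eps<s-r$ we obtain $b_M\le CM^{-\kappa_d(r-s_d)}$, so $\sum_MM^{2\gamma}b_M^2<\infty$. Finally, let $\gamma$ increase to $\beta_d(s)$ along a sequence.
\end{proof}

\subsection{Low frequencies}\label{sec:low}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Let $|\xi|\le c_0M$ and $v=|\xi|^2/M$. For real $y\in[M,2M]$ put $m_y(\xi)=\exp(y\psi(\xi/y))$. By \eqref{eq:psi},
\[
|m_M(\xi)-e^{-v}|\le C\omega(v),\qquad
|\partial_ym_y(\xi)|\le\frac CM\,ve^{-cv}\le\frac CM\,\omega(v).
\]
Now apply Plancherel's theorem to each term on the right of
\[
\max_N|T_Ng-G_Mg|\le|T_Mg-G_Mg|+\sum_{N\in\cN}|T_{N+1}g-T_Ng| .\qedhere
\]
\end{proof}

\subsection{High frequencies}\label{sec:high}

For a coin, $m_N(\xi)$ is large exactly when $\xi$ is within about $K$ of a multiple of $N$. The proof of Proposition \ref{prop:high} has three steps. We show that every distribution obeys an averaged form of this description. We then count how often two sample sizes have nearly equal multiples. Finally we turn the count into a bound for the maximum over $N$.

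Fix $\eps\in(0,1/4)$ and put $L=KR^\eps$. In this subsection $A\lessapprox B$ means $A\le C_\eps R^{C(d)\eps}B$. As $\eps$ is arbitrary, it is enough to prove the proposition with $\lessapprox$. We may assume that $R$ is large, since otherwise $M$ is bounded and the claim is trivial. For $\eta\in\R^d$, let $\delta_N(\eta)$ be the distance from $\eta$ to $N\Z^d$ in the supremum norm.

The first lemma uses Jensen's inequality in the way familiar from Esseen's estimates of concentration functions \cite{Esseen}.

\begin{lemma}\label{lem:major}
There is a random $d\times d$ matrix $Y$, whose law depends only on that of $X$, with $\|Y\|,\|Y^{-1}\|\le C$ and the following property. For $N\in\cN$, the law $\nu_N$ of $\bar X_N$ can be written as
\[
\nu_N=\sum_{u=1,2,4,\dots}u^{-2}\nu_{N,u},
\]
where $\nu_{N,u}$ is a positive measure of mass at most $C$ supported in $|y|\le2u/K$. The functions $m_{N,u}(\xi)=\int e(\xi\cdot y)\,d\nu_{N,u}(y)$ satisfy, for all $N,N'\in\cN$ and all $\xi$,
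\begin{equation}\label{eq:pair}
|m_{N,u}(\xi)\,m_{N',u}(\xi)|\le C_\eps\,\Prob\big(\delta_N(Y\xi)\le L,\ \delta_{N'}(Y\xi)\le L\big)+C_\eps R^{-d-1}.
\end{equation}
\end{lemma}

\begin{proof}
The support of $Z=X_1-X_2$ spans $\R^d$. Choose $d$ linearly independent points in it. Around them choose balls $B_1,\dots,B_d$ so small that all matrices with $i$th row in $B_i$ have uniformly bounded inverses. Let $Y$ have independent rows, the $i$th distributed as $Z$ conditioned on $B_i$. Since $1-\cos2\pi x\ge8\dist(x,\Z)^2$,
\[
1-|\varphi(t)|^2=\E[1-\cos2\pi t\cdot Z]\ge c\,\E\,\delta_1(Yt)^2 .
\]
Put $D_N(\xi)=K^{-1}(\E\,\delta_N(Y\xi)^2)^{1/2}$ and $b=1-|\varphi(\xi/N)|^2$. Then $Nb\ge cD_N(\xi)^2$, and $D_N$ is Lipschitz with constant $C/K$.

Because $X$ is centered, $\nabla\varphi(t)=2\pi i\,\E[X(e(t\cdot X)-\varphi(t))]$. The Cauchy--Schwarz inequality gives $|\nabla\varphi|^2\le C(1-|\varphi|^2)$. The Laplacian of $m_N$ is
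\[
\Delta m_N(\xi)=\Big(\frac1N\varphi^{N-1}\Delta\varphi+\frac{N-1}N\varphi^{N-2}\,\nabla\varphi\cdot\nabla\varphi\Big)(\xi/N).
\]
Since $N\ge4$, it follows that
\begin{equation}\label{eq:gauss}
|m_N(\xi)|+M|\Delta m_N(\xi)|\le C(1+Nb)e^{-Nb/4}\le Ce^{-cD_N(\xi)^2}.
\end{equation}

Let $\chi$ be smooth, radial and nonincreasing, with $\chi=1$ on $|x|\le1$ and $\chi=0$ on $|x|\ge2$. The function $\tilde\chi(x)=(\chi(x)-\chi(2x))/|x|^2$ is smooth, nonnegative and supported in $1/2\le|x|\le2$. Define
\[
d\nu_{N,1}=\chi(Ky)\,d\nu_N,\qquad d\nu_{N,u}=\tilde\chi(Ky/u)\,M|y|^2\,d\nu_N\quad(u\ge2).
\]
The series for $\nu_N$ telescopes. The masses are bounded because $M\E|\bar X_N|^2\le\E|X|^2$. By Fourier inversion, for $u\ge2$,
\[
m_{N,u}(\xi)=-\frac M{4\pi^2}\int\widehat{\tilde\chi}(\zeta)\,\Delta m_N(\xi+K\zeta/u)\,d\zeta ,
\]
and $m_{N,1}(\xi)=\int\hat\chi(\zeta)m_N(\xi+K\zeta)\,d\zeta$. We have $D_N(\xi+K\zeta/u)\ge D_N(\xi)-C|\zeta|$, and both $\hat\chi$ and $\widehat{\tilde\chi}$ decay rapidly. So \eqref{eq:gauss} gives $|m_{N,u}|\le C_A(1+D_N^2)^{-A}$ for every $A>0$, uniformly in $u$. By convexity of $x\mapsto(1+x)^{-A}$,
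\[
|m_{N,u}m_{N',u}|\le C_A(1+D_N^2+D_{N'}^2)^{-A}
\le C_A\,\E\Big(1+\frac{\delta_N(Y\xi)^2+\delta_{N'}(Y\xi)^2}M\Big)^{-A}.
\]
Outside the event in \eqref{eq:pair}, the integrand is at most $R^{-2A\eps}$. Choose $A$ with $2A\eps\ge d+1$.
\end{proof}

Fix $C_1\ge1/c_0$ such that $R/C_1\le|Y\xi|_\infty\le C_1R$ whenever $R/2\le|\xi|\le4R$, and put
\[
J=2C_1R/M .
\]
Then $J\ge1$, and $R$ is a constant multiple of $JK^2$. Since $R$ is large and $K\le C\sqrt R$, we have $L\le R/(2C_1)$. For $N,N'\in\cN$ let
\[
\Gamma(N,N')=\big\{(j,j')\in\Z^2:\ |j|,|j'|\le J,\ \ |jN-j'N'|\le2L\big\}.
\]
Given $H\ge3+16JL/M$, call the pair $N,N'$ \emph{resonant}, and write $N\sim N'$, if $\#\Gamma(N,N')>H$. This relation is symmetric. We use the classical fact that the number $\tau(n)$ of divisors of $n$ is at most $C_\eps n^\eps$ \cite{HW}.

\begin{lemma}\label{lem:count}
For real $\eta$ let $\mathcal D(\eta)=\{N\in\cN:\dist(\eta,N\Z)\le L\}$.
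\begin{enumerate}
\item If $N\not\sim N'$, the set of $\eta\in[-C_1R,C_1R]$ with $N,N'\in\mathcal D(\eta)$ has measure at most $2LH$.
\item If $H>3J$, there are no resonant pairs.
\item If $R/C_1\le|\eta|\le C_1R$, then $\#\mathcal D(\eta)\lessapprox K$, and for each $N\in\mathcal D(\eta)$,
\[
\#\{N'\in\mathcal D(\eta):N'\sim N\}\lessapprox\frac{J+K}H .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $|\eta|\le C_1R$, $|\eta-jN|\le L$ and $|\eta-j'N'|\le L$, then $(j,j')\in\Gamma(N,N')$. Each such pair confines $\eta$ to an interval of length $2L$. This proves (1).

The set $\Gamma=\Gamma(N,N')$ consists of the integer points of a symmetric convex region of area at most $8JL/M$. If these points are not collinear, Pick's formula shows that their convex hull has area at least $\#\Gamma/2-1$, and hence $\#\Gamma<H$. For a resonant pair we therefore have $\Gamma=\{k(a,b):k\in\Z,\ |k|\le k_0\}$, where $(a,b)$ is a nonzero integer vector and $2k_0+1>H\ge3$. Then $k_0\ge H/3$, and so
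\begin{equation}\label{eq:height}
|a|,|b|\le3J/H .
\end{equation}
This proves (2).

In (3), every $N\in\mathcal D(\eta)$ divides one of the at most $2L+1$ integers in $[\eta-L,\eta+L]$. These integers are nonzero and at most $2C_1R$ in modulus. The divisor bound gives $\#\mathcal D(\eta)\lessapprox K$.

Now fix $N\in\mathcal D(\eta)$ and an integer $j$ with $|\eta-jN|\le L$. Note that $j\ne0$. Let $N'\in\mathcal D(\eta)$ be resonant with $N$, and choose $j'$ with $|\eta-j'N'|\le L$. Then $|j'|\ge R/(4C_1M)\ge cJ$, and $(j,j')=k(a,b)$ with $(a,b)$ as in \eqref{eq:height}. The integer $k$ divides $j$, and $1\le|b|\le3J/H$. Hence $j'=kb$ has at most $12\tau(|j|)J/H$ possible values. Each of them confines $N'$ to an interval of length $2L/|j'|\le CL/J$. The number of possible $N'$ is therefore $\lessapprox(J/H)(1+K/J)$.
\end{proof}

The last step uses the Kolmogorov--Seliverstov--Plessner linearization of a maximum. The division into two classes of pairs is modeled on the use of major and minor arcs in \cite{B93}.

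\begin{proof}[Proof of Proposition \ref{prop:high}]
Let $0\le p\le1$ be smooth, equal to $1$ on $1\le|\xi|\le2$ and supported in $1/2\le|\xi|\le4$. Fix $u$, and let $S_N$ be the operator with multiplier $q_N(\xi)=m_{N,u}(\xi)p(\xi/R)$. Let $\Lambda$ be the least constant such that $\|\max_N|S_Ng|\|_2^2\le\Lambda\|g\|_2^2$ for all $g\in L^2$. We shall prove that
\begin{equation}\label{eq:goal}
\Lambda\lessapprox u^2\min\big\{(JK^2)^{2s_d},\,(JK)^{2s_d^*}\big\}.
\end{equation}
The proposition follows by summing $u^{-2}\Lambda^{1/2}$ over $u=1,2,4,\dots$.

If $q_N(\xi)\ne0$, a coordinate $\eta$ of $Y\xi$ of largest modulus satisfies $R/C_1\le|\eta|\le C_1R$. On the event in \eqref{eq:pair} both $N$ and $N'$ lie in $\mathcal D(\eta)$. So Lemma \ref{lem:count}(3) gives, for all $\xi$,
\begin{equation}\label{eq:rows}
\sum_{N\in\cN}|q_N(\xi)|^2\lessapprox K,\qquad
\max_N\sum_{N'\sim N}|q_N(\xi)q_{N'}(\xi)|\lessapprox\frac{J+K}H+1 .
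\end{equation}
The first inequality and Plancherel's theorem give
\begin{equation}\label{eq:I}
\Lambda\lessapprox K .
\end{equation}

For a finer bound, note that $\Lambda$ is the supremum of $\|S\|^2=\|S^*\|^2$ over the operators $S=\sum_N\one_{E_N}S_N$, where $(E_N)_{N\in\cN}$ is a measurable partition of $\R^d$. Let $\|v\|_2=1$ and $v_N=\one_{E_N}v$. Then
\begin{equation}\label{eq:TT}
\|S^*v\|_2^2=\sum_{N,N'}\langle S_{N'}S_N^*v_N,v_{N'}\rangle .
\end{equation}

\emph{Resonant pairs.} Apply Plancherel's theorem and $2|\hat v_N\hat v_{N'}|\le|\hat v_N|^2+|\hat v_{N'}|^2$. Since $\sum_N\|v_N\|_2^2=1$, the second inequality in \eqref{eq:rows} shows that these pairs contribute $\lessapprox(J+K)/H+1$ to \eqref{eq:TT}.

\emph{Other pairs.} Let $k_{N,N'}$ be the convolution kernel of $S_{N'}S_N^*$. We use \eqref{eq:pair}, the change of variables $\eta=Y\xi$, and Lemma \ref{lem:count}(1) in each coordinate. This gives
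\[
|k_{N,N'}(x)|\le\int|q_Nq_{N'}|\,d\xi\lessapprox(KH)^d .
\]
The kernel is also the convolution of a measure of bounded mass, supported in $|x|\le4u/K$, with the inverse Fourier transform of $p(\xi/R)^2$. Hence $|k_{N,N'}(x)|\le CR^d(1+R|x|)^{-d-1}$ for $|x|>8u/K$. All these kernels thus have a common majorant $k^*$ with $\|k^*\|_1\lessapprox(uH)^d$. As $\sum_N|v_N|=|v|$, their total contribution to \eqref{eq:TT} is at most $\langle k^**|v|,|v|\rangle\lessapprox(uH)^d$.

For any $h\ge1+J/K$, the value $H=16R^\eps h$ is admissible. We conclude that
\begin{equation}\label{eq:II}
\Lambda\lessapprox(uh)^d+\frac{J+K}h\qquad(h\ge1+J/K).
\end{equation}
For $h=2J$ there are no resonant pairs, by Lemma \ref{lem:count}(2), and so
\begin{equation}\label{eq:III}
\Lambda\lessapprox(uJ)^d .
\end{equation}
It remains to derive \eqref{eq:goal} from \eqref{eq:I}, \eqref{eq:II} and \eqref{eq:III}.

\emph{Case $J\le K$.} Here $\Lambda\lessapprox(uh)^d+K/h$ for every $h>0$, by \eqref{eq:II} if $h\ge2$ and by \eqref{eq:I} if $h<2$. Taking $h=(K/u^d)^{1/(d+1)}$ gives $\Lambda\lessapprox(uK)^{d/(d+1)}$. Form the geometric mean of this bound and \eqref{eq:III}, giving \eqref{eq:III} first the weight $1/(2d+3)$ and then the weight $1/(d+2)$. We obtain
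\[
\Lambda\lessapprox(u^3JK^2)^{d/(2d+3)},\qquad\Lambda\lessapprox(u^2JK)^{d/(d+2)} .
\]
These imply \eqref{eq:goal}, because $d/(2d+3)\le2s_d$ and $d/(d+2)=2s_d^*$ for all $d\ge1$.

\emph{Case $J>K$ and $d\ge3$.} We have $K\le(JK^2)^{1/3}$ and $K\le(JK)^{1/2}$, while $2s_d\ge1/3$ and $2s_d^*\ge1/2$. So \eqref{eq:I} suffices.

\emph{Case $J>K$ and $d\le2$.} If $J^{d/(d+1)}\le K$, then $h=2J^{1/(d+1)}$ is allowed in \eqref{eq:II}. Otherwise we use \eqref{eq:I}. In both situations
\[
\Lambda\lessapprox u^2\min\{K,J^{d/(d+1)}\}.
\]
For $d=1$ this minimum is at most $(JK^2)^{1/4}$ and at most $(JK)^{1/3}$. For $d=2$ it is at most $(JK^2)^{2/7}$ and at most $(JK)^{1/2}$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Expanding the scope of the upper bound}\label{sec:scope}

Under Cram\'er's condition the high frequencies are damped exponentially, and both thresholds disappear.

\begin{theorem}\label{thm:cramer}
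Assume \eqref{eq:A} and \eqref{eq:cramer}. If $0\le s<2$ and $f\in H^s(\R^d)$, then $\gap_Nf(\mu)=o(N^{-s/2})$ for almost every $\mu$.
\end{theorem}

\begin{proof}
If $|\varphi(t)|=1$ for some $t\ne0$, the same holds at all integer multiples of $t$, contrary to \eqref{eq:cramer}. Hence $\lambda=\sup_{|t|\ge c_0/2}|\varphi(t)|<1$. Let $g$ be the part of $f$ with frequencies $|\xi|>c_0M$. Then
\[
\big\|\max_N|T_Ng-G_Mg|\big\|_2\le\big(K\lambda^M+e^{-c_0^2M}\big)\|f\|_2 .
\]
Apply Proposition \ref{prop:low} to $f-g$, and use $\sum_MM^s\omega(|\xi|^2/M)^2\le C|\xi|^{2s}$. This gives
\[
\sum_MM^s\big\|\max_N|T_Nf-G_Mf|\big\|_2^2<\infty .
\]
It remains to see that $M^{s/2}(G_Mf-f)\to0$ almost everywhere. For $s>0$ this follows from \eqref{eq:aM}. For $s=0$ it holds at every Lebesgue point of $f$.
\end{proof}

As in \cite{GSR}, growth at infinity can be paid for with moments.

\begin{cor}\label{cor:local}
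Let $n\ge2$ and $\E|X|^n<\infty$. In Theorems \ref{thm:upper} and \ref{thm:cramer}, the hypothesis $f\in H^s$ may be replaced by the following: $f$ is Borel, $f$ is locally in $H^s$, and $|f(x)|=O(|x|^n)$ as $|x|\to\infty$.
\end{cor}

\begin{proof}
Take $r$ large, and a smooth compactly supported $0\le\chi\le1$ with $\chi=1$ on $|x|\le r+1$. The theorems apply to $\chi f$. For $|\mu|\le r$ and all $y$ we have $|((1-\chi)f)(\mu+y)|\le C_r|y|^n$. So the gap of $(1-\chi)f$ at $\mu$ is at most $C_r\E|\bar X_N|^n$ in modulus. This is $O(N^{-n/2})$ by the Marcinkiewicz--Zygmund inequality, and $n/2>s/2$.
\end{proof}

\section{Second Main Result: Lower bound}\label{sec:lower}

We now show that coin tossing attains the exponent of Theorem \ref{thm:upper}. Section \ref{sec:tight} records the resulting exact statement, and Section \ref{sec:sets} proves that Cram\'er's condition is necessary in Theorem \ref{thm:cramer} when $s=0$.

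For $\theta\in(0,1)^d$, let $X^\theta=W-\theta$, where $W$ has independent coordinates in $\{0,1\}$ and mean $\theta$. This vector satisfies \eqref{eq:A}. Distances in this section are taken in the supremum norm. Recall that $\theta$ is \emph{badly approximable} if
\begin{equation}\label{eq:bad}
\dist(h\theta,\Z^d)\ge c\,h^{-1/d}\qquad\text{for all integers }h\ge1 .
\end{equation}
Such vectors exist in every dimension \cite[Chapter II]{Schmidt}. A property holds for \emph{generic} $f\in H^s$ if it holds on a countable intersection of dense open subsets of $H^s$.

\begin{theorem}\label{thm:lower}
Let $X=X^\theta$, where $\theta\in(0,1)^d$ is arbitrary if $d=1$ and badly approximable if $d\ge2$. Let $0\le s<2$. For generic $f\in H^s(\R^d)$ and almost every $\mu$,
\[
\limsup_{N\to\infty}N^\gamma|\gap_Nf(\mu)|=\infty\qquad\text{for every }\gamma>\beta_d(s).
\]
In particular, if $s<s_d$, the gap of a generic $f$ is unbounded at almost every mean.
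\end{theorem}

Construction (c) in the proof resembles the counterexample of Luc\`a and Rogers \cite{LR} for the Schr\"odinger equation, where a periodic pattern is moved along a well distributed orbit. The use of random translates goes back to Stein \cite{Stein}.

\begin{proof}
Let $M$ be large. For $N\in\cN$, call $y=k/N-\theta$, with $k\in\Z^d$, a \emph{likely value} if $|y|_\infty\le1/K$. By the de Moivre--Laplace theorem,
\begin{equation}\label{eq:llt}
\Prob(\bar X_N=y)\ge cK^{-d}\quad\text{for each likely value }y,\qquad\Prob(|\bar X_N|_\infty\le1/K)\ge c .
\end{equation}
Fix a smooth $0\le\phi\le1$ that equals $1$ on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. For a period $\ell\le1$ and $R\ge6/\ell$, define
\[
g(x)=\sum_{z\in\ell\Z^d}\phi(R(x-z)).
\]
We give three choices of $\ell$, $R$ and a level $a$. For each, $\max_NT_Ng\ge a$ on an $\ell\Z^d$-periodic set $F$ of density at least $c/\log M$, and only likely values are used to reach this level.

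(a) \emph{Any $d$.} Take $\ell=1/K$ and $R=K\log^3M$. Given $x$, choose $z\in\ell\Z^d$ within $1/(2K)$ of $x$. At least $(M/R)^d$ likely values of $\bar X_M$ lie within $1/R$ of $z-x$. By \eqref{eq:llt} we may take $F=\R^d$ and $a=c(\log M)^{-3d}$.

(b) \emph{$d=1$.} Take $\ell=1/K$ and $R=M^2$. Consider the likely values $y=k/N-\theta\in[0,1/(2K)]$ for which $N\in\cN$ is prime. By Chebyshev's estimate for primes \cite{HW}, there are at least $cKM/\log M$ such pairs $(k,N)$. Since $0<k<N$, the fractions $k/N$ are distinct, and hence at least $1/(4M^2)$ apart. Let $F$ be the union of the intervals of radius $1/(8M^2)$ around the points $z-y$, $z\in\ell\Z$. Its density is at least
\[
\frac{cKM}{\log M}\cdot\frac1{4M^2}\cdot\frac1\ell\ge\frac c{\log M}.
\]
Each $x\in F$ has $g(x+y)=1$ for one of these $y$, so we may take $a=c/K$.

(c) \emph{$d\ge2$.} Put $Q=K^{1/(d+1)}$, and take $\ell=1/M$ and $R=MQ=M^{\kappa_d}$. Let $N=M+h$ with $0\le h\le Q^d$. For a likely value $y=k/N-\theta$,
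\[
My=k-N\theta-hy,\qquad|hy|_\infty\le Q^d/K=1/Q .
\]
Suppose that $\dist(Mx-N\theta,\Z^d)\le1/Q$. Then $\dist(M(x+y),\Z^d)\le2/Q$, so $g(x+y)=1$ for every likely value $y$ of $\bar X_N$. By \eqref{eq:llt}, $T_Ng(x)\ge c$. Let $F$ be the set of such $x$, over all these $N$. There are at least $Q^d$ points $N\theta$, and by \eqref{eq:bad} they are $c/Q$-separated modulo $\Z^d$. Hence $F$ has density at least $c$, and we may take $a=c$.

Fix a ball $B$, and a smooth compactly supported $\chi\ge0$ that equals $1$ within distance $1$ of $B$. Interpolation between $L^2$ and $H^2$ shows that, for every translate $g'$ of $g$,
\[
\|\chi g'\|_{H^s}\le C_BR^s(\ell R)^{-d/2}.
\]
Up to constants and powers of $\log M$, the quantity $a^{-1}R^s(\ell R)^{-d/2}$ equals
\[
M^{s/2}\ \text{ in (a)},\qquad M^{2s-1/4}\ \text{ in (b)},\qquad M^{\kappa_ds-d/(4d+4)}\ \text{ in (c)}.
\]
The last two exponents are $\kappa_d(s-s_d)$ in the respective dimensions. Choose the construction whose exponent is $\beta_d(s)$.

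Translate $F$ by $\lceil\log^2M\rceil$ independent vectors, uniform on $[0,\ell]^d$. A given point is missed with probability at most $(1-c/\log M)^{\log^2M}$, which tends to zero. So some choice of the vectors covers $B$ up to measure $o(1)$ as $M\to\infty$. Let $g_M$ be $a^{-1}\chi$ times the sum of the corresponding translates of $g$. Its support has measure $O((\ell R)^{-d}\log^2M)=o(1)$, and off the support $\gap_Ng_M=T_Ng_M$. As all the terms are nonnegative,
\begin{equation}\label{eq:gM}
\|g_M\|_{H^s}\le M^{\beta_d(s)+o(1)},\qquad\big|\{\mu\in B:\max_N\gap_Ng_M(\mu)<1\}\big|=o(1).
\end{equation}

Finally, let $B_k$ be the ball of radius $k$ about the origin. For rational $\gamma\in(\beta_d(s),1)$ and $k\ge1$, let $\mathcal U_{\gamma,k}$ be the set of $f\in H^s$ for which
\[
\Big|\Big\{\mu\in B_k:\ \sup_{N\ge k}N^\gamma|\gap_Nf(\mu)|\le k\Big\}\Big|<\frac1k .
\]
Its complement is closed. Indeed, if $f_j\to f$ in $H^s$, then along a subsequence $\gap_Nf_j\to\gap_Nf$ almost everywhere for all $N$. Up to a null set, the displayed set for $f$ then contains the upper limit of the displayed sets for the $f_j$.

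The set $\mathcal U_{\gamma,k}$ is also dense. Let $f_0$ be smooth with compact support, so that $|\gap_Nf_0|\le C/N$. Take $B=B_k$ and $\beta_d(s)<\gamma'<\gamma$. By \eqref{eq:gM}, the function $f_0+M^{-\gamma'}g_M$ tends to $f_0$ in $H^s$ and lies in $\mathcal U_{\gamma,k}$ for large $M$. Every $f$ in the intersection of all the sets $\mathcal U_{\gamma,k}$ has the stated property.
\end{proof}

\subsection{Tightness of the bounds}\label{sec:tight}

Theorems \ref{thm:upper} and \ref{thm:lower} together determine the exponent.

\begin{cor}
Let $X$ be as in Theorem \ref{thm:lower} and let $s_d<s<2$. For generic $f\in H^s(\R^d)$ and almost every $\mu$,
\[
\limsup_{N\to\infty}\frac{\log|\gap_Nf(\mu)|}{\log N}=-\beta_d(s).
\]
For every distribution satisfying \eqref{eq:A} and every $f\in H^s(\R^d)$, this upper limit is at most $-\beta_d(s)$ almost everywhere.
\end{cor}

Since $X^\theta$ is bounded, assuming more moments would not improve Theorem \ref{thm:upper}.

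\subsection{The lower bound for indicator functions}\label{sec:sets}

With no smoothness at all, every distribution that violates Cram\'er's condition produces a counterexample, whether or not it has atoms.

\begin{theorem}\label{thm:noncramer}
Assume \eqref{eq:A}, and suppose that \eqref{eq:cramer} fails. Then there is a Borel set $E\subset\R^d$ such that, for almost every $\mu$,
\[
\limsup_{N\to\infty}\Prob(\mu+\bar X_N\in E)=1,\qquad\liminf_{N\to\infty}\Prob(\mu+\bar X_N\in E)=0 .
\]
Consequently, under \eqref{eq:A}, the gap of every bounded Borel function tends to zero almost everywhere if and only if \eqref{eq:cramer} holds.
\end{theorem}

\begin{proof}
The last sentence follows from the first assertion and Corollary \ref{cor:local}. For the first assertion, we begin with the following claim. For every ball $B$, every $\eta\in(0,1/2)$ and every $N_0$, there is a Borel set $A$ with
\begin{equation}\label{eq:sweep}
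|A\cap B|\le3\eta|B|,\qquad\int_B\sup_{N\ge N_0}T_N\one_A\ge(1-5\eta)|B| .
\end{equation}

Choose $t_k'$ with $|t_k'|\to\infty$ and $\varphi(t_k')\to\zeta$, where $|\zeta|=1$. Then $e(t'_k\cdot X)\to\zeta$ in probability. Differences of widely separated terms give a sequence $t_k$ with $|t_k|\to\infty$ and $t_k\cdot X\to0$ modulo $1$ in probability.

Fix an integer $r\ge1/\eta$. Let $w:\R/\Z\to\Z/r\Z$ take each value on an arc of positive length, and let the arc $w^{-1}(0)$ have length $1-\eta$. Let $V_1,V_2,\dots$ be independent and uniform on $\R/\Z$. The partial sums of the $w(V_i)$ converge in law to the uniform distribution on $\Z/r\Z$. So we can fix $n$ such that $\Prob(\sum_{i\le n}w(V_i)=0)\le2\eta$, and such that all residues occur among $w(V_1),\dots,w(V_n)$ with probability at least $1-\eta$.

Let $U$ be uniform on $B$ and independent of the sample. We choose nonzero vectors $\xi_1,\dots,\xi_n$ and integers $N_1,\dots,N_n\ge N_0$ with three properties.
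\begin{enumerate}
\item[(i)] The law of $(w(\xi_i\cdot U))_{i\le n}$ is within $\eta$ of the law of $(w(V_i))_{i\le n}$ in total variation.
\item[(ii)] If $l\ne i$, then $\Prob\big(w(\xi_l\cdot(U+\bar X_{N_i}))\ne w(\xi_l\cdot U)\big)\le\eta/n^2$.
\item[(iii)] For every $i$ and every $x$, $\Prob\big(w(\xi_i\cdot(x+\bar X_{N_i}))\ne0\big)\le2\eta$.
\end{enumerate}
Given the first $i-1$ choices, put $\xi_i=N_1\cdots N_{i-1}t_k$ and $N_i=\lceil|\xi_i|^{3/2}\rceil$, and let $k\to\infty$. By the Riemann--Lebesgue lemma, $\xi_i\cdot U$ modulo $1$ becomes uniform and independent of $(w(\xi_l\cdot U))_{l<i}$. For $l<i$, both $\xi_i\cdot\bar X_{N_l}$ and $\xi_l\cdot\bar X_{N_i}$ tend to $0$ modulo $1$ in probability. The first limit holds by the choice of $t_k$, and the second by the law of large numbers. By \eqref{eq:psi}, $m_{N_i}(h\xi_i)\to0$ for each integer $h\ne0$. Hence $\xi_i\cdot\bar X_{N_i}$ modulo $1$ becomes uniform, with convergence uniform over all arcs. Since $w$ has finitely many discontinuities and $\xi_l\cdot U$ has no atoms, a large enough $k$ at each step gives (i), (ii) and (iii).

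Let $A=\{x:\sum_lw(\xi_l\cdot x)=0\}$. By (i), $\Prob(U\in A)\le3\eta$. Also by (i), with probability at least $1-2\eta$ there is an index $i=i(U)$ with $w(\xi_i\cdot U)=\sum_lw(\xi_l\cdot U)$. For this index the terms with $l\ne i$ add up to zero. So $U+\bar X_{N_i}\in A$, unless one of the events in (ii) occurs or the event in (iii) occurs for this $i$. These exceptions have total probability at most $\eta+2\eta$. This proves \eqref{eq:sweep}.

We finish with the category argument of del Junco and Rosenblatt \cite{dJR}. Borel sets modulo null sets form a complete metric space with distance $\int_{E\triangle E'}e^{-|x|}dx$. By dominated convergence, each map $E\mapsto T_N\one_E$ is continuous into $L^1(B_k)$. Hence the family
\[
\mathcal V_k=\Big\{E:\ \int_{B_k}\big(1-\sup_{N\ge k}T_N\one_E\big)<\frac1k\Big\}
\]
is open. It is dense, because any $E$ is close to $E\cup A\in\mathcal V_k$, where $A$ is given by \eqref{eq:sweep} with $N_0=k$, a large ball $B\supset B_k$, and then a small $\eta$. Taking complements is an isometry. By Baire's theorem there is a set $E$ such that both $E$ and its complement lie in every $\mathcal V_k$. This set has the required properties.
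\end{proof}

\section{Further Discussion, Conclusion and Open problems}

The proof of the upper bound replaces the pointwise comparison of $f$ with powers of $|x-\mu|$, used in \cite{GSR}, by a comparison of the distribution with a lattice. The covariance controls all frequencies up to a constant multiple of $N$. Above that range, the bound depends on how many sample sizes can respond to the same frequencies, and Lemma \ref{lem:count} gives this number. The extremal functions differ with the dimension. On the line they are isolated spikes, hit by many different fractions $k/N$. In higher dimensions they are fine periodic grids, with which a short run of consecutive sample sizes lines up in turn.

Under \eqref{eq:A}, we have found the Sobolev threshold for the bias of $f(\mu+\bar X_N)$ to vanish at almost every mean, the exact worst-case exponent of decay for $s_d<s<2$, and the distributions for which bounded functions need no smoothness. Several questions remain.
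\begin{enumerate}
\item Does convergence hold at $s=s_d$? Theorem \ref{thm:lower} excludes every polynomial rate there. Our upper bound loses a factor $R^\eps$, in part through the divisor bound.
\item What are the thresholds when only a moment of order less than two is finite, or when smoothness is measured in $L^p$ with $p\ne2$?
\item Our theorems say nothing about one prescribed mean. They also do not cover exponential growth, or singularities that are not square integrable, such as $1/x$ on the line. These parts of the problem posed in \cite{GSR} call for other hypotheses on the distribution.
\end{enumerate}

\end{document}
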